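# LEARNING WITH FINITE MEMORY AND RECORDED RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**0. Abstract and summary.** Nearly optimal finite-memory tests use artificial randomization and then discard its outcomes. This paper asks what those outcomes are worth if they are kept. Let $X_1,X_2,\cdots$ be independent observations with common law $\mathscr P_0$ or $\mathscr P_1$, and let $\gamma\in(1,\infty)$ be the ratio of the largest to the smallest likelihood ratio. An $m$-state memory is updated by $T_n=f(T_{n-1},X_n,U_n)$, where $U_n$ is the randomization. An $r$-state *record* is updated by $R_n=g(R_{n-1},U_n)$. The record never sees the data and is never consulted by the memory. It enters only the decision $d(T_n,R_n)$.

Let $\alpha^*(m,r)$ be the infimum of the long-run error probability under one hypothesis, when that under the other is held to a fixed level. It will be shown that $\log(1/\alpha^*)\sim mr\log\gamma$ as $m\to\infty$ with $\log r=o(m)$. This is the Hellman–Cover exponent of an unrestricted memory with $mr$ states. If the whole randomization is recorded, $\alpha^*$ is doubly exponentially small but positive: $\log\log(1/\alpha^*)$ lies between $(1-o(1))m\log\gamma$ and $(2+o(1))m^2\log m$. The exponent of the Bayes probability of error, which is linear in $m$ without a record, then lies between orders $m(\log m/\log\log m)^2$ and $m^2$.

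**1. Introduction.** Let $X_1,X_2,\cdots$ be independent and identically distributed, with law $\mathscr P_t$ under hypothesis $H_t$, $t=0,1$. Let $\bar l$ and $\underline l$ be the essential supremum and infimum of $d\mathscr P_0/d\mathscr P_1$, and put $\gamma=\bar l/\underline l$. It is assumed throughout that the two laws are mutually absolutely continuous and that $1<\gamma<\infty$. Logarithms are natural. The long-run error probabilities of a test under $H_0$ and $H_1$ are denoted by $\alpha$ and $\beta$.

Two results of Hellman and Cover [8] on time-invariant randomized automata will be used.

(A) If $\mu^0$ and $\mu^1$ are the long-run state distributions of an $M$-state automaton, the largest ratio $\mu_i^0/\mu_i^1$ is at most $\gamma^{M-1}$ times the smallest. Consequently
$$\alpha\beta\ge\gamma^{-(M-1)}(1-\alpha)(1-\beta).\tag{1}$$

(B) For each $M\ge2$ there is an irreducible aperiodic $M$-state automaton for which $\alpha$ and $\beta$ are both less than $\gamma^{-(M-1)/2}$.

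The automata in (B) are randomized. The outcomes of the randomization are ancillary, since their law is the same under both hypotheses. They are useless by themselves, and useless to anyone who holds all the data. They need not be useless to someone who holds only the present state of the automaton. To measure their value, consider algorithms of the form
$$\begin{aligned}T_n&=f(T_{n-1},X_n,U_n), & T_n&\in\{1,\cdots,m\},\\ R_n&=g(R_{n-1},U_n), & R_n&\in\{0,\cdots,r-1\},\\ d_n&=d(T_n,R_n), & d_n&\in\{H_0,H_1\},\end{aligned}\tag{2}$$
with fixed initial states. The $U_n$ are independent, identically distributed and independent of the data. Their law is chosen by the designer. The case $r=1$ is the model of [8]. The symbol $r=\infty$ stands for the *complete record* $R_n=(U_1,\cdots,U_n)$.

To cover all cases, $\alpha$ and $\beta$ are defined as the upper limits of the Cesàro means of the error probabilities. Fix a level $0<\theta<1$ and positive prior probabilities $\pi_0,\pi_1$, and define
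$$\alpha^*(m,r)=\inf\{\alpha:\beta\le\theta\},\qquad P^*(m,r)=\inf(\pi_0\alpha+\pi_1\beta).\tag{3}$$

Section 2 gives lower bounds. The main one, Theorem 2, holds for records of every size. Section 3 constructs automata which attain the exponent $mr\log\gamma$ (Theorem 3). Section 4 treats $P^*$, and Section 5 contains examples. Example 1 can be read at once and shows the mechanism in its simplest form.

Earlier work on randomization in this problem concerns whether it should be charged as memory (Chandrasekaran [5]) and how much memory it saves (Hellman and Cover [9]; Hellman [7]; Berg, Ordentlich and Shayevitz [2]). In the model of these papers, of the survey [3], and of the recent adversarial extension [13], past outcomes of the randomization reach the decision only through the state. Randomness shared with the decision maker is known to help in composite testing under communication constraints [1]. Its effect on the bound (1) does not appear to have been studied.

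Two known ways of improving on a single small memory both feed something into it. Cover [6] and Koplowitz [11] let the update rule read a clock, and obtain limiting error zero with four and three states. In the nested hysteresis scheme of Owen and Horowitz [14], sensitivities multiply across components because the transitions of one component depend on the states of others. In (2) neither component reads the other.

**2. Lower bounds for the error probabilities.** For a finite record there is an immediate bound.

THEOREM 1. *If $r<\infty$, then $\alpha\ge(1-\beta)\gamma^{-(mr-1)}$.*

PROOF. The pair $(T_n,R_n)$ is an automaton with $mr$ states. With $x=\gamma^{-(mr-1)}$, inequality (1) reads $\alpha[\beta+x(1-\beta)]\ge x(1-\beta)$. The bracket is at most 1. □

The rest of the section concerns bounds which do not involve $r$. Conditionally on the $U_n$, the memory is a time-varying automaton, and by [6] such automata obey no positive lower bound. The argument must therefore use the fact that the $U_n$ are independent and identically distributed.

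The first step replaces the observations by tosses of a coin, an instance of Blackwell's comparison of experiments [4]. Put
$$p_1=\frac{1-\underline l}{\bar l-\underline l},\qquad p_0=\bar l\,p_1,\qquad b=\min\{p_0,\,p_1,\,1-p_0,\,1-p_1\}>0.\tag{4}$$
Since $1-p_0=\underline l(1-p_1)$, a coin with probability $p_t$ of Heads under $H_t$ has the same $\gamma$ as the original problem.

DEFINITION. An algorithm with complete record is *standard* if

1. its observations are tosses $Y_n$ of the coin (4);
2. $U_n$ contains a restart signal, of positive probability, which sends every state to a fixed state $i_0$;
3. every state is accessible from $i_0$; and
4. after the first restart, $d_n$ depends only on $T_n$ and the sequence of $U$'s since the last restart.

The error probabilities of a standard algorithm at time $n$ converge, and the limits do not depend on the initial state.

LEMMA 1. *For any $m$-state algorithm* (2) *and any $\zeta>0$, there is a standard algorithm with at most $m$ states whose error probabilities are at most $\alpha+\zeta$ and $\beta+\zeta$.*

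PROOF. The probability measures
$$Q=\frac{\mathscr P_0-\underline l\mathscr P_1}{1-\underline l},\qquad Q'=\frac{\bar l\mathscr P_1-\mathscr P_0}{\bar l-1}$$
satisfy $\mathscr P_t=p_tQ+(1-p_t)Q'$ for both $t$. Append to $U_n$ independent samples from $Q$ and $Q'$. Use the first as $X_n$ if $Y_n$ is Heads, and the second otherwise. This leaves the error probabilities $\alpha_n,\beta_n$ at each time unchanged.

Next append an independent signal of probability $\varepsilon$, on which the whole algorithm begins afresh. The limiting error probabilities become the Abel means $\sum_{n\ge0}\varepsilon(1-\varepsilon)^n\alpha_n$ and $\sum_{n\ge0}\varepsilon(1-\varepsilon)^n\beta_n$. As $\varepsilon\to0$, the upper limit of the Abel means of a bounded sequence is at most that of its Cesàro means. Take $\varepsilon$ small and delete the inaccessible states. □

Until the end of the proof of Lemma 5, a standard $m$-state algorithm is fixed. Let $p_{ij}$ be its transition probabilities under $H_1$, and $\mu$ their stationary distribution.

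DEFINITION. The *pair chain of type $t$* consists of two copies $(T_n,T_n')$ of the memory which receive the same $U_n$ and independent tosses. The tosses of $T$ follow $H_t$, and those of $T'$ follow $H_1$.

For $t=1$ this is the two-point motion of the theory of stochastic flows [12]. The chain is restricted to the pairs accessible from $(i_0,i_0)$. These are the same for both types, and include every diagonal pair $(i,i)$. The restarts make the chain irreducible and aperiodic. Let $\nu_i^t$ be the stationary probability of $(i,i)$.

The pair chain may be regarded as one automaton with at most $m^2$ states, which observes the tosses of $T$ and treats those of $T'$ as randomization. At least one of its state likelihood ratios is 1 or more. Hence (A) gives
$$\nu_i^0\ge\gamma^{-(m^2-1)}\nu_i^1.\tag{5}$$

LEMMA 2. *Start the pair chain of type* 1 *at $(j,j)$, and let $S$ be a set of states containing $j$. Let $E_n$ and $E_n'$ be the events that $T$ and $T'$, respectively, remain in $S$ through time $n$. Then*
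$$\Pr\{E_n,\ E_n',\ T_n=T_n'\}\ge\Pr\{E_n\}^2/m.\tag{6}$$
*In particular, $\sum_i\nu_i^1\ge1/m$.*

PROOF. Let $u_i=\Pr\{E_n,\ T_n=i\mid U_1,\cdots,U_n\}$. Given the $U$'s, the two copies are independent with the same law. The left side of (6) is therefore
$$E\sum_iu_i^2\ge\frac1mE\Big(\sum_iu_i\Big)^2\ge\frac1m\Pr\{E_n\}^2.$$
For the last assertion, let $S$ contain all states and let $n\to\infty$. □

Thus the copies often coincide somewhere. It will be necessary to know that they coincide at each state with a frequency comparable to $\mu_i$, however small $\mu_i$ may be.

Fix a nonempty proper subset $S$ of the states. Let $G_i$ be the expected number of visits to $i$, counting time 0, made under $H_1$ by one copy started at $i$ before it leaves $S$. Let $J(j,i)$ be the expected number of visits to $(i,i)$ made by the pair chain of type 1, started at $(j,j)$, before either copy leaves $S$. Put $c=(4m)^{-2}$.

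LEMMA 3. *For every $j\in S$ there is an $i\in S$ such that $J(j,i)\ge c^{m-1}G_i$.*

PROOF. Let $k$ be the number of states $i\in S$ with $G_i>G_j$. Since $k\le m-2$, it suffices to prove the assertion with $c^{k+1}$ in place of $c^{m-1}$. This is done by induction on $k$.

The number of visits to $j$ by one copy started at $j$ is geometric with mean $G_j$. If it exceeds $n$, then $E_n$ occurs. Put $L=\lfloor G_j\rfloor\ge G_j/2$. Then
$$\Pr\{E_n\}\ge(1-1/G_j)^n\ge e^{-1},\qquad 0\le n<L.$$
Sum (6) over these $n$. It follows that, for some $i\in S$, the expected number of visits to $(i,i)$ before time $L$, and before either copy leaves $S$, is at least $L/(e^2m^2)\ge2cL$.

This has two consequences. First, $J(j,i)\ge cG_j$. Second, since there can be at most $L$ such visits, the pair reaches $(i,i)$ without leaving $S$ with probability at least $c$.

If $G_i\le G_j$, as must happen when $k=0$, the first consequence finishes the proof. Otherwise the induction hypothesis gives an $i'$ with $J(i,i')\ge c^kG_{i'}$. The second consequence and the strong Markov property then give $J(j,i')\ge c^{k+1}G_{i'}$. □

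The next proof adapts the cut argument of [8, Lemma 2] to a different ordering of the states.

LEMMA 4. *For every state $i$,*
$$\nu_i^1\ge b^{m-1}c^{m^2}\mu_i.\tag{7}$$

PROOF. Number the states so that $\varphi_i=\nu_i^1/\mu_i$ is nonincreasing. By Lemma 2, $\varphi_1\ge1/m$. Fix $k<m$ and let $S=\{k+1,\cdots,m\}$. For $j\in S$ put $F_j=\sum_{a\le k}\mu_ap_{aj}$, and let $F=\sum_{j\in S}F_j$.

Decompose the stationary chain according to its last entrance into $S$. From any entrance state, the expected number of visits to $i$ before leaving $S$ is at most $G_i$. Hence
$$\mu_i\le FG_i,\qquad i\in S.\tag{8}$$

The pair chain of type 1 moves from $(a,a)$ to $(j,j)$ with probability at least $bp_{aj}$, because the second copy repeats the toss of the first with probability at least $b$. Also $\nu_a^1\ge\varphi_k\mu_a$ for $a\le k$. Count only those visits to $(i,i)$ for which both copies last entered $S$ together, by a move from a diagonal pair to $(j,j)$. This gives
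$$\nu_i^1\ge b\varphi_kF_jJ(j,i),\qquad i,j\in S.\tag{9}$$

Choose $j$ with $F_j\ge F/m$, and then $i$ as in Lemma 3. By (8) and (9),
$$\varphi_{k+1}\ge\varphi_i\ge b\varphi_kc^{m-1}/m\ge bc^m\varphi_k.$$
Therefore $\varphi_m\ge m^{-1}(bc^m)^{m-1}\ge b^{m-1}c^{m^2}$. □

Define
$$\Gamma_m=b^{-m}(16\gamma m^2)^{m^2}.\tag{10}$$

LEMMA 5. *Draw $T_0'$ from $\mu$ and run $T'$ under $H_1$ for $N$ steps. Let $v(i)$ be the conditional probability, given $T_0'$ and $U_1,\cdots,U_N$, that a copy started at $T_0'$ and run under $H_0$ with the same $U$'s is in state $i$ at time $N$. Then*
$$E\log[1/v(T_N')]\le\Gamma_m.\tag{11}$$

PROOF. Condition on $T_0'$, the $U$'s and the tosses of $T'$. For $0\le n\le N$, start a copy $T$ at time $n$ in state $T_n'$, with the same $U$'s and fresh tosses following $H_0$. Let $a_n$ be the conditional probability that $T_N=T_N'$. Thus $a_N=1$ and $a_0=v(T_N')$. For $n<N$, let $w_n$ be the conditional probability that $T_k\ne T_k'$ for all $n<k\le N$.

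Decomposition at the first meeting after time $n$ gives $a_n\ge(1-w_n)\min_{k>n}a_k$. By backward induction,
$$a_0\ge\prod_{n<N}(1-w_n).$$
The copies meet at time $n+1$ if their next tosses agree, so $1-w_n\ge b$. Since $-\log(1-w)\le w/(1-w)$,
$$\log(1/a_0)\le b^{-1}\sum_{n<N}w_n.\tag{12}$$

Let $\tau$ be the first positive time at which the pair chain of type 0 is on the diagonal. Each $T_n'$ has law $\mu$, so $Ew_n=\sum_i\mu_i\Pr_{(i,i)}\{\tau>N-n\}$. Hence
$$E\log(1/a_0)\le b^{-1}\sum_i\mu_iE_{(i,i)}\tau.$$
Kac's return time formula [10], applied to the diagonal, states that $\sum_i\nu_i^0E_{(i,i)}\tau=1$. The right side is therefore at most $b^{-1}\max_i\mu_i/\nu_i^0$. By (5) and (7), this is at most $\Gamma_m$. □

THEOREM 2. *Every $m$-state algorithm, with any record, satisfies*
$$\alpha+\beta\ge m^{-1}\gamma^{-(m^2-1)}\tag{13}$$
*and, if $\beta<1$,*
$$\alpha\ge(1-\beta)\exp\{-\Gamma_m/(1-\beta)\}.\tag{14}$$

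REMARK. The bounds are uniform in the law of $U_n$, which may contain arbitrarily small probabilities.

REMARK. One might hope to draw, with probability near one, a schedule of updates as good as the designed schedule of [6], and to learn from the record whether the draw was good. Inequality (14) rules this out.

PROOF OF THEOREM 2. The right sides of (13) and (14) decrease with $m$, and that of (14) is continuous and decreasing in $\beta$. By Lemma 1 it suffices to treat a standard algorithm.

Run the pair chain of type 0 from $T_0=T_0'$, drawn from $\mu$. Let $D$ be the set of states in which $H_1$ is decided at time $N$. It is a function of the $U$'s. The error probabilities at time $N$ are $\alpha_N=\Pr\{T_N\in D\}$ and $\beta_N=\Pr\{T_N'\notin D\}$. Hence
$$\alpha_N+\beta_N\ge\Pr\{T_N=T_N'\}\to\sum_i\nu_i^0,$$
and (13) follows from (5) and Lemma 2.

Further, by Jensen's inequality and Lemma 5,
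$$\alpha_N=E\sum_{i\in D}v(i)\ge(1-\beta_N)\,E[v(T_N')\mid T_N'\in D]\ge(1-\beta_N)\exp\Big\{-\frac{\Gamma_m}{1-\beta_N}\Big\}.$$
Letting $N\to\infty$ gives (14). □

**3. A class of asymptotically optimal automata.** The memory will be used as an alarm which is set off much sooner under $H_0$ than under $H_1$, and which is reset at random times. Silence is strong evidence for $H_1$ if the last reset was long ago. A memory without a record cannot know this unless it spends its own states on keeping time. The record can keep time without seeing the data.

The alarm is the ladder automaton of [8] with one end made absorbing.

LEMMA 6. *For each $s\ge2$ there are a number $K>\gamma^{s-2}$ and $s$-state automata, indexed by small $\delta>0$, with the following property. State $s$ is absorbing, and as $\delta\to0$ the time to absorption from state* 1, *multiplied by $\delta$, converges in law to an exponential variable of rate $K$ under $H_0$ and of rate* 1 *under $H_1$.*

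PROOF. Choose disjoint sets $\mathscr H$ and $\mathscr T$, of positive probabilities $h_t$ and $y_t$ under $H_t$, with $h_0/h_1$ near $\bar l$ and $y_0/y_1$ near $\underline l$. From state 1, move to state 2 with probability $a\delta$ if $X\in\mathscr H$. From a state $1<i<s$, move up one state with probability $\kappa$ if $X\in\mathscr H$, and down one state if $X\in\mathscr T$. In all other cases stay. By the gambler's ruin formula, the probability of reaching $s$ before 1 from state 2 is
$$z_t=\Big[\sum_{j=0}^{s-2}\Big(\frac{y_t}{\kappa h_t}\Big)^j\Big]^{-1}.$$

The total time spent in state 1 is geometric with parameter $a\delta h_tz_t$. The law of the total time spent in states $2,\cdots,s-1$ does not depend on $\delta$. The limiting rate is therefore $ah_tz_t$. Take $a=1/(h_1z_1)$, so that $K=h_0z_0/(h_1z_1)$. As $\kappa\to0$,
$$K\to\frac{h_0}{h_1}\Big(\frac{h_0y_1}{h_1y_0}\Big)^{s-2}.$$
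This can be made arbitrarily close to $\bar l\gamma^{s-2}$, and $\bar l>1$. □

Let the memory be this automaton with $s=m$. Add to its randomization an independent signal, which is a *reset* with probability $\sigma\delta$, a *tick* with probability $\rho\delta$, and blank otherwise. The algorithm is as follows.

1. On a reset, $T$ is set to 1 and $R$ to 0. At all other steps $T$ moves as in Lemma 6.
2. On a tick, $R$ is replaced by $\min\{R+1,r-1\}$.
3. The decision is $H_1$ if $T\ne m$ and $R=r-1$, and $H_0$ otherwise.

In the steady state, the time $A$ since the last reset is geometric, and $\delta A$ tends in law to an exponential variable of rate $\sigma$. Given $A$, the number $N$ of ticks since that reset is binomial and independent of the alarm. If the limiting alarm rate is $\lambda$, then $\Pr\{T\ne m,\ N\ge k\}$ converges as $\delta\to0$ to
$$Q(\lambda,k)=\int_0^\infty\sigma e^{-(\sigma+\lambda)x}\Pr\{\mathrm{Poisson}(\rho x)\ge k\}\,dx=\frac{\sigma}{\sigma+\lambda}\Big(\frac{\rho}{\rho+\sigma+\lambda}\Big)^k.\tag{15}$$
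Three consequences will be used. In the limit, the probability under $H_1$ that the alarm is on is $1/(1+\sigma)$. The probability that $N<k$ is $1-Q(0,k)\le k\sigma/\rho$. Finally, if $\sigma\le\rho$,
$$Q(K,k)<(\rho/\gamma^{m-2})^{k+1}.\tag{16}$$

THEOREM 3. *For $m\ge2$ and $1\le r<\infty$,*
$$(1-\theta)\gamma^{-(mr-1)}\le\alpha^*(m,r)\le\Big(\frac{4r}{\theta^2\gamma^{m-2}}\Big)^r.\tag{17}$$
*Consequently, if $m\to\infty$ and $\log r=o(m)$,*
$$\log[1/\alpha^*(m,r)]\sim mr\log\gamma.\tag{18}$$

REMARK. The lower bound in (17) holds even if the record sees the data and the two parts exchange their states at every step. By (18), none of this improves the exponent. For large $m$, a record of a single bit doubles it.

REMARK. For fixed $\varepsilon>0$, (17) shows that the exponent remains of order $mr$ throughout the range $r\le\gamma^{(1-\varepsilon)m}$.

PROOF OF THEOREM 3. The lower bound is Theorem 1. For the upper bound take $\sigma=2/\theta$, $\rho=r\sigma^2$ and $k=r-1$. The limit of $\beta$ as $\delta\to0$ is at most
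$$\frac1{1+\sigma}+\frac{(r-1)\sigma}{\rho}<\frac2\sigma=\theta.$$
The limit of $\alpha$ is $Q(K,r-1)$, to which (16) applies. Both inequalities are strict, so they hold for small $\delta$. Taking logarithms in (17) gives (18). □

COROLLARY 1. *With a complete record,*
$$\Big\lfloor\frac{\theta^2\gamma^{m-2}}{4e}\Big\rfloor\le\log\frac1{\alpha^*(m,\infty)}\le\frac{\Gamma_m}{1-\theta}+\log\frac1{1-\theta}.\tag{19}$$

PROOF. If the left side is positive, use it as $r$ in (17), which gives $\alpha^*\le e^{-r}$. The other inequality follows from (14). □

Theorem 3 treats the hypotheses unequally. Both errors can be made small at the multiplied rate if the decision may occasionally be withheld.

THEOREM 4. *Let $m=s_0+s_1$, where $\gamma^{s_t-2}\ge4/\theta$ for $t=0,1$. There is an algorithm* (2), *with "no decision" as a third output, which withholds its decision with long-run probability at most $\theta$ under each hypothesis and has*
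$$\alpha\le\Big(\frac{16r}{\theta^2\gamma^{s_1-2}}\Big)^r,\qquad\beta\le\Big(\frac{16r}{\theta^2\gamma^{s_0-2}}\Big)^r.\tag{20}$$

REMARK. By (A), an unrestricted $mr$-state automaton with the same option satisfies $\alpha\beta\ge\gamma^{-(mr-1)}(1-\alpha-\theta)(1-\beta-\theta)$. Thus, for $\log r=o(m)$, (20) attains its whole trade-off between the two exponents. The choice $s_0\sim s_1$ makes both errors at most $\gamma^{-(1/2-o(1))mr}$.

PROOF OF THEOREM 4. Let $\mathscr A_1$ be the alarm of Lemma 6 with $s_1$ states. Let $\mathscr A_0$ be the alarm with $s_0$ states and the hypotheses interchanged. The memory is their disjoint union. On a reset it goes to the first state of the current alarm if that alarm is off, and to the first state of the other alarm if it is on. The record is as before, with $\sigma=4/\theta$ and $\rho=r\sigma^2$. Decide $H_t$ if the memory is in $\mathscr A_t$, the alarm is off and $R=r-1$. Otherwise withhold the decision.

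In the steady state, the alarm selected at the last reset is independent of the time since then and of the subsequent inputs. So (16), with $s_t$ in place of $m$, gives (20) for small $\delta$.

Suppose $H_t$ is true. The alarms selected at successive resets form a two-state Markov chain. As $\delta\to0$, it leaves $\mathscr A_t$ with probability $1/(1+\sigma)$, and leaves $\mathscr A_{1-t}$ with probability $K/(K+\sigma)\ge\frac12$, where $K$ is the constant of that alarm. Its limiting stationary probability of $\mathscr A_{1-t}$ is thus at most $2/(1+\sigma)$. A decision is withheld only if the memory is in $\mathscr A_{1-t}$, or the alarm $\mathscr A_t$ is on, or $R<r-1$. The limiting probability of this is at most
$$\frac2{1+\sigma}+\frac1{1+\sigma}+\frac1\sigma<\theta.\qquad\square$$

The record can itself be divided into small independent parts, at the cost of a constant factor in the exponent.

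THEOREM 5. *Let $r$ be the product of pairwise coprime integers $r_1,\cdots,r_j$. There is an algorithm whose record consists of $j$ noncommunicating counters of these sizes, and for which $\beta\le\theta$ and*
$$\alpha\le\Big(\frac{2r}{\theta\gamma^{m-2}}\Big)^{\theta r/4}.\tag{21}$$

PROOF. The quantity in parentheses may be assumed less than 1. Let counter $i$ hold $N$ modulo $r_i$. By the Chinese remainder theorem, the counters determine the residue $R\in\{0,\cdots,r-1\}$ of $N$ modulo $r$. Take $\sigma=2/\theta$, $\rho=r\sigma$ and $k=\lfloor\theta r/4\rfloor$. Decide $H_1$ when $T\ne m$ and $R\ge k$. Since $R\ge k$ implies $N\ge k$, (16) gives (21).

By (15), the limit of $\Pr\{N\ge n\}$ is $x^n$, where $x=r/(r+1)$ and $x^r\le\frac12$. Hence
$$\Pr\{R<k\}\to\frac{1-x^k}{1-x^r}\le\frac{2k}{r+1}<\frac\theta2.$$
The limiting probability of a false alarm is also less than $\theta/2$. □

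REMARK. Let the $r_i$ be the primes up to $\frac12m\log\gamma$. The prime number theorem gives $\log r\sim\frac12m\log\gamma$, so that $\log(1/\alpha)\ge(\theta/8-o(1))mr\log\gamma$. Thus a memory of $B=\log_2(mr)$ bits can be cut into noncommunicating words of $\log_2B+O(1)$ bits, only one of which sees the data, and still keep a fixed fraction of the optimal exponent.

**4. The case of the probability of error criterion.** When a decision is required at every step and both errors count, (13) excludes the exponent $mr$ for long records. A record nevertheless improves the exponent of [8] by an unbounded factor.

The idea is to store the outcomes of many tests in a register. Ordinarily this needs a separate copy of the testing automaton for each value of the register, since that value must survive while the test runs. Here the register is masked by a random key, as in a one-time pad, and the key is kept in the record. Tests are run only when the masked value is zero, so one testing automaton serves all values.

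Let $k\ge2$ and $\ell=k(k+1)/2$. Let $\Lambda$ be the group of $k$-vectors of integers modulo $2k$. For $z\in\Lambda$, let $\|z\|$ be the sum of the cyclic distances of its coordinates from 0. The vector $z^*=(1,2,\cdots,k)$ has $\|z^*\|=\ell$.

Let $L_1$ be the linear map which sets the first coordinate to zero. For $2\le j\le k$, let $L_j$ interchange coordinates $j-1$ and $j$. Put $e_j=z^*-L_jz^*$. Then
$$\|L_jz\|\le\|z\|,\qquad\|e_j\|\le2.\tag{22}$$
Some product of $\ell$ of these maps is zero: bring each coordinate in turn to the front and erase it. The maps are the linear form of Rystsov's slowly synchronizing automaton with a sink [15].

THEOREM 6. *Let $r=(2k)^k$, and suppose that $s=m-2(r-1)\ge2$. Then*
$$P^*(m,r)\le\big(\ell k^\ell\gamma^{-(s-1)/2}\big)^{\lceil\ell/4\rceil}.\tag{23}$$

PROOF. Put $\eta=\gamma^{-(s-1)/2}$. By (B) there are an $s$-state automaton, to be called the *tester*, and numbers $\eta'<\eta$ and $n_0$ with the following property. After $n_0$ or more steps from its first state, the tester errs with probability at most $\eta'$ under either hypothesis.

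The record holds $R\in\Lambda$. The memory holds $V\in\Lambda$ and a bit $C$. When $V=0$ it also holds a state of the tester, and $C$ is then the index of the tester's decision. This uses $2(r-1)+s=m$ states. Each step is a *write* with probability $\varepsilon'$. A step which is not a write is a *shuffle* with probability $\varepsilon$, and is otherwise blank.

1. On a write, the randomization supplies a uniform label $j\in\{1,\cdots,k\}$. Then $V$ becomes $L_jV+Ce_j$ and $R$ becomes $L_jR$.
2. On a shuffle, it supplies a uniform element of $\Lambda$, which is added to both $V$ and $R$.
3. After a write or shuffle, the tester is put in its first state if the new $V$ is zero. Otherwise $C$ is retained.
4. On a blank step, the tester reads the observation if $V=0$. Otherwise nothing changes.

Let $Z=V-R$. Decide $H_0$ if $\|Z\|<\ell/2$, and $H_1$ otherwise. Suppose that $H_t$ is true, and call $C$ *wrong* if $C\ne t$.

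First consider the memory with writes suppressed. The values of $V$ after successive shuffles are independent and uniform, and are independent of the shuffle times and the data. With probability tending to 1 as $n\to\infty$, some shuffle before time $n$ produces $V=0$. The bit $C$ at time $n$ is then the tester's decision at the end of the run of blank steps which follows the last such shuffle. The probability that this run exists and is shorter than $n_0$ is at most $n_0\varepsilon$. Fix $\varepsilon$ so that $\eta'+n_0\varepsilon<\eta$. There is then an $n_1$ such that, from any initial state and for all $n\ge n_1$, the bit is wrong at time $n$ with probability at most $\eta$.

Now restore the writes and consider the steady state. Only a write changes $Z$. It replaces $Z-tz^*$ by
$$L_j(Z-tz^*)+(C-t)e_j.\tag{24}$$
Let $W$ be the least number such that the maps of the last $W$ writes have product zero. By (22) and (24), $\|Z-tz^*\|$ is at most twice the number of wrong bits among these writes. An incorrect decision implies $\|Z-tz^*\|\ge\ell/2$. It therefore requires at least $q=\lceil\ell/4\rceil$ wrong bits among the last $W$.

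The number $W$ is finite and depends only on the labels. As $\varepsilon'\to0$, the probability tends to 1 that each of the last $W$ writes is preceded by at least $n_1$ steps without a write. Condition on write times and labels with this property. Each of the $W$ bits is then wrong with probability at most $\eta$, given the earlier ones. A union bound shows that the error probability is at most
$$\eta^q\,E\binom Wq+o(1).\tag{25}$$

Divide the labels, counted backward, into blocks of length $\ell$. Each block has product zero with probability at least $k^{-\ell}$. Thus $W\le\ell G$, where $G$ is geometric with mean $k^\ell$. Since
$$EG^q\le E[G(G+1)\cdots(G+q-1)]=q!\,k^{\ell q},$$
it follows that $E\binom Wq\le(\ell k^\ell)^q$. Substitution in (25), under both hypotheses, proves (23). □

COROLLARY 2. *As $m\to\infty$,*
$$\Big(\frac1{16}-o(1)\Big)m\Big(\frac{\log m}{\log\log m}\Big)^2\log\gamma\le\log\frac1{P^*(m,m)}\le\log\frac1{P^*(m,\infty)}\le(1+o(1))m^2\log\gamma.\tag{26}$$

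PROOF. In Theorem 6 take the largest $k$ with $(2k)^k\le m/\log m$. Then $k\sim\log m/\log\log m$, $s\sim m$, $\lceil\ell/4\rceil\sim k^2/8$ and $\log(\ell k^\ell)=o(m)$. This gives the first inequality. The second holds because the complete record determines every other. The third follows from (13). □

Without a record, the exponent is asymptotic to $\frac12m\log\gamma$ by [8].

**5. Examples.**

EXAMPLE 1. Let $X$ be Heads with probability $\frac12$ under $H_0$ and $10^{-4}$ under $H_1$, so that $\gamma=9999$. By (1), a two-state memory with $\beta\le.1$ has $\alpha>8\times10^{-4}$.

Let a two-state memory be reset with probability $.002$ at each step, and let it note whether Heads has occurred since the last reset. Let the record count the steps since that reset, up to 25. Decide $H_1$ if the count is full and no Heads has occurred. With $x=.998\Pr\{\text{Tails}\}$, this happens with probability $.002\,x^{25}/(1-x)$. Hence $\beta\cong.096$ and $\alpha\cong1.1\times10^{-10}$. Only one bit depends on the data.

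EXAMPLE 2. Let the probabilities of Heads be $\frac34$ and $\frac14$, so that $\gamma=9$. Take $m=10$ and $\theta=.1$. Without a record, $\alpha^*>2\times10^{-9}$. By (17), a record of 10 states gives $\alpha^*<10^{-40}$, and one of 40,000 states gives $\alpha^*<10^{-17000}$.

EXAMPLE 3. Let $\mathscr P_0$ and $\mathscr P_1$ be nonatomic, for instance two Cauchy laws with different centers. In Section 3, $U_n$ may be taken to have finitely many values, and $X_n$ is used only through a partition into three cells. By Lyapunov's convexity theorem, each cell can be divided into parts having any prescribed proportions under both laws at once. So $U_n$ can be taken to be a function of $X_n$ which has the required law, and is independent of the cell, under both hypotheses. The exponent (18) is then attained by two *deterministic* automata, of $m$ and $r$ states, which read the same observations and have no other connection.

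**6. Conclusions.** The bound (1) depends on the randomization being forgotten. A record of it carries no information about the hypothesis, yet in the Neyman–Pearson problem it multiplies the error exponent by its number of states. For $\log r=o(m)$ this result is asymptotically exact.

The results also show how much of a memory must see the data. Suppose there are $B=\log_2(mr)$ bits in all, and that the exponent is to be within a constant factor of that of an unrestricted $B$-bit memory. In the Neyman–Pearson problem, (17) shows that $\log_2B+O(1)$ of the bits suffice, and (19) shows that $(\frac12-o(1))\log_2B$ are necessary. For the probability of error criterion, (13) shows that at least $\frac12B-O(1)$ are necessary. The two criteria, whose exponents differ only by a factor of two in [8], thus make very different demands on the memory.

Two gaps remain for the complete record. The quantity $\log\log(1/\alpha^*)$ has been placed only between orders $m$ and $m^2\log m$, and the exponent of $P^*$ only between the two sides of (26). It is natural to conjecture that the alarm is essentially the best use of a complete record, so that $\log\log(1/\alpha^*(m,\infty))\sim m\log\gamma$. This is not proved here.
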